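# Many Needles in Few Rounds: The Price of Batching in Screens of Bounded Interaction Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation screens run in a few large batches, whereas a sequential experimenter could react to every result. We determine the worst-case cost of batching, up to polylogarithmic factors, when each of $n$ candidates depends on a bounded number $k$ of independent, individually measurable effects with known priors. The effects take at most $n$ values, or are real and enter the responses monotonically. The library is otherwise arbitrary. Suppose a sequential policy finds $H\ge1$ hits in expectation with $N\ge k$ measurements. We prove that $k$ rounds with the same budget find $H/\Lambda$ hits in expectation, where $\Lambda=(k\log n)^{O(k^4)}$. With $T<k$ rounds, the same holds after multiplying the budget by $(n/H)^{1/T}$. Both the number $k$ and the exponent $1/T$ are optimal. The main tool is a decoupling inequality for maxima of nonnegative polynomials under adaptive sampling. The guarantee concerns experimental cost, and the policies need not be efficiently computable.

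## 1. Introduction

A perturbation screen spends two resources: experiments and rounds. Thousands of experiments can run in parallel, but each new round has to wait for the previous one. Choosing a batch size therefore means deciding how much adaptivity to give up.

Rubbi et al. (2026) study this setting with the objective of *hit discovery*: find as many perturbations as possible whose response exceeds a threshold. Their Probability-of-Hit rule fills each batch with the candidates most likely to be hits, and their experiments use ten rounds. They name combinatorial perturbations and batch construction as directions for future work. Both raise the question of whether any design with so few rounds can compete with the best sequential design.

For arbitrary priors the answer is no (Jiang et al., 2018). Bounds based on sublinear information gain do not settle the combinatorial case, since every combination has an interaction term of its own. Nor is there a diminishing-returns property to exploit: two results can be worthless separately and valuable together.

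We show that the number of rounds needed is governed by the number of effects behind a *single* hit. Effects may be shared among any number of candidates, in any pattern.

**Contributions.** The following results hold under the assumptions stated in the abstract.

- We prove that $k$ rounds match every sequential policy up to a factor that is polylogarithmic in $n$ for fixed $k$.
- We show that with $T<k$ rounds the worst-case budget overhead is $(n/H)^{1/T}$, up to polylogarithmic factors.
- We prove a decoupling inequality for adaptive sampling with objectives of any bounded degree.
- We apply the guarantee to arbitrary libraries of gene combinations of bounded size, with independent epistatic effects and testable sub-combinations.

## 2. Related Work

**Active search and batched bandits.** Maximizing the expected number of hits is the active search problem of Garnett et al. (2012). Jiang et al. (2018) construct priors for which batches of size $b$ lose a factor $\Omega(b/\log N)$ against sequential search. For kernel bandits, $O(\log\log N)$ batches give near-optimal worst-case regret (Li and Scarlett, 2022; see also Ma et al., 2026). Our comparison is multiplicative and is made with the best sequential policy for each individual prior.

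**Stochastic probing.** Gupta et al. (2017) bound the advantage of adaptive over one-round probing for submodular objectives and for maxima of linear functions. Li et al. (2025) prove an $O(\log^2 n)$ bound for all monotone norms of independent variables. That theorem is the closest predecessor of ours. It covers degree one, with a much better logarithmic factor. We treat maxima of polynomials of degree $k$, the MPH-$k$ class of Feige et al. (2015). Already at degree two, one round can lose a polynomial factor.

**Subgraph queries.** Conlon et al. (2018) and Feige et al. (2020) study finding subgraphs of a random graph by edge queries. Roy Choudhury and Rao (2026) obtain sharp estimates for cliques and show that three rounds attain them. Our theorem applies to every fixed subgraph, every host graph and unequal edge probabilities. It compares the batched and sequential optima without computing either.

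**Tools.** We use colour coding (Alon et al., 1995), tangent sequences (de la Peña and Giné, 1999), and spread links as in Alweiss et al. (2021). Lemma A.2 adapts the halving protocol of Yannakakis (1991), using fingerprints as in the container method (Balogh et al., 2015; Saxton and Thomason, 2015). Measuring all likely queries in advance goes back to Impagliazzo and Rudich (1989). The lower bound is a standard pointer-chasing construction.

## 3. Setting

### 3.1 Perturbation Space

Let $\mathcal G$ be a library of $n\ge4$ candidates and let $(Z_x)_{x\in V}$ be a finite family of unknown *effects*. Each candidate $g$ has a nonempty support $e(g)\subseteq V$. Its response $f(g)$ is a known function of $(Z_x)_{x\in e(g)}$. For example, a double knockout may depend on two single-gene effects and one interaction.

### 3.2 Hit Discovery Objective

A *measurement* reveals one effect. Given a threshold $\tau$, a candidate $g$ is a *discovered hit* if $f(g)>\tau$ and all effects in $e(g)$ have been measured. To require a separate experiment on each hit, give every candidate a private effect. The *yield* of a policy is its expected number of discovered hits.

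### 3.3 Sequential and Batch Protocol

A policy with *budget* $N$ makes at most $N$ measurements in total and may randomize. A *sequential* policy sees each result before choosing the next measurement. A *$T$-round* policy measures at most $T$ batches, each chosen using only earlier batches. We may assume that no effect is measured twice. Logarithms are to base two.

### 3.4 Challenges

A sequential policy can make each choice depend on its entire history. Changing one early result may then change every later measurement, and the number of possible histories is exponential in $N$. The proof must avoid any union bound over these histories.

## 4. An Algorithm to Discover Many Needles in Few Rounds

### 4.1 Layered Lookahead

An *observation* is a pair $(x,z)$ consisting of an effect and a possible value. For $S\subseteq V$, write $S(Z)=\{(x,Z_x):x\in S\}$. The algorithm splits the effects into $k$ layers and measures one layer per round.

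> **Algorithm 1: Layered Lookahead**
>
> **Require:** an ordered partition $V_1,\dots,V_k$ of $V$ and a batch size $b$.
>
> 1. Keep the candidates that have at most one effect in each layer. Let $F_k(A)$ be the number of these that a set of observations $A$ shows to be discovered hits.
> 2. For $i=k,\dots,1$ and observations $A$ on $V_1\cup\dots\cup V_{i-1}$, define
> $$F_{i-1}(A)=\max_{S\subseteq V_i,\ |S|\le b}\mathbb E\,F_i\big(A\cup S(Z)\big).\tag{1}$$
> 3. Start with $A=\emptyset$. In round $i=1,\dots,k$, measure a maximizer $S$ of (1) and add the results to $A$.

The effects are independent in our analysis, so the expected number of retained candidates discovered is exactly the constant $F_0$. The task is to show that some choice of layers makes $F_0$ large.

### 4.2 Analysis

**Assumption 4.1 (Bounded interaction order).** The effects are independent with known laws, and $|e(g)|\le k$ for every $g$.

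**Assumption 4.2 (Resolution).** Either every effect takes at most $n$ values, or the effects are real and every response is nondecreasing or nonincreasing in each of its arguments.

**Theorem 4.3 (Hit discovery in few rounds).** *Under Assumptions 4.1 and 4.2, suppose that a sequential policy with budget $N\ge k$ has yield at least $H\ge1$. Put*
$$M_T=\begin{cases}(n/H)^{1/T},&1\le T<k,\\ 1,&T\ge k.\end{cases}$$
*For every $T\ge1$ there is a $T$-round policy with budget $NM_T$ and yield at least $H/\Lambda$, where*
$$\Lambda=(k\log n)^{ck^4}$$
*and $c$ is an absolute constant.*

**Theorem 4.4 (Matching lower bound).** *For all integers $1\le T<k$, $m\ge4$ and $H\ge1$, there is a screen with $n=Hm^T$ candidates, satisfying both assumptions, in which:*

- *a sequential policy finds $H$ hits with budget $N=(T+1)H$;*
- *every $T$-round policy with budget $B$ has yield at most $B/m$.*

**Remark 4.5 (Sharpness).** In Theorem 4.4, yield $H/\Lambda$ requires budget at least $N(n/H)^{1/T}/(k\Lambda)$. Taking $H=m\to\infty$ shows that the exponent $1/T$ cannot be lowered and that $k-1$ rounds can lose a polynomial factor.

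**Decoupling.** Suppose the effects are finite-valued and each has one of $k$ colours. Let $\mathcal O$ be the set of all observations. A *pattern* on a colour set $J$ is a set of observations with distinct colours, all in $J$. An *objective* on $J$ is a function
$$F(A)=\max_{\omega}\sum_{u\subseteq A}w_\omega(u),\qquad A\subseteq\mathcal O.$$
Here $u$ ranges over patterns on $J$, the index $\omega$ ranges over any finite set, and all weights are nonnegative.

Let $A$ be the observations collected by a deterministic sequential policy, and let $Z'$ be an independent copy of $Z$. Obtain $A^j$ from $A$ by replacing $(x,Z_x)$ with $(x,Z'_x)$ for every measured effect of colour $j$. Thus $A^j$ keeps the policy's choices and redraws the results of one colour.

**Theorem 4.6 (Some colour can be redrawn).** *Let $\ell\ge k$ be an integer with $(|\mathcal O|+1)^k\le2^\ell$, and let $L=(10\ell)^5$. For every objective $F$ on a nonempty colour set $J$, every deterministic sequential policy and every $h>0$,*
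$$\mathbb P\big(F(A)\ge h\big)\le3\sum_{j\in J}\mathbb P\big(F(A^j)\ge hL^{-41k^2}\big)+4k^2\,2^{-L/(2k)}.$$

The bound does not depend on the number of indices $\omega$. This allows us to apply it to the value functions in (1).

**Proof sketch.** A polylogarithmic fraction of $F(A)$ is carried by a small *core* of observations together with many disjoint *petals*. Suppose redrawing destroys the value. Then, among runs with the same core, the petals of one run have a small intersection with the patterns completed by the redrawn values of any other run.

Two such families can be separated by one of a small number of fixed sets. But a fixed set is very unlikely to be reached many times by the true values and never by the redrawn ones. This proves Theorem 4.6.

A colour that can be redrawn can be postponed to the last round. Repeating this $k$ times orders the layers. For $T<k$, we merge consecutive rounds over which a candidate's chance of discovery grows by a factor of at most about $M_T$. Complete proofs are in Appendices A–C.

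## 5. Combinatorial Screens

Let $\mathcal G$ be any family of $n$ sets of at most $r$ genes, with
$$f(S)=\sum_{R\subseteq S}Z_R$$
for independent real effects $Z_R$ with known laws. A *test* can be run on any subset $S$ of a library member and returns $f(S)$ plus independent $\mathcal N(0,\sigma^2)$ noise. As in Rubbi et al. (2026), a hit counts when the candidate itself is tested. Each candidate counts at most once.

Gaussian effects with variances $v_R$ give a Gaussian process with kernel $\sum_{R\subseteq S\cap S'}v_R$. On sets of size $r$, the choice $v_R=e^{-r/\vartheta^2}(e^{1/\vartheta^2}-1)^{|R|}$ gives the RBF kernel with lengthscale $\vartheta$ on indicator vectors.

**Corollary 5.1.** *Let $k=2^r$. Suppose that a sequential policy with $N\ge k^2$ tests finds at least $H\ge2$ hits in expectation. The following hold for every $T\ge1$, with $\Lambda'=(k\log n)^{O(k^4)}$.*

1. *If $\sigma=0$, a $T$-round policy with $NM_T$ tests finds at least $H/\Lambda'$ hits in expectation.*
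2. *If $\sigma>0$ and replicates are allowed, then for every $\Delta>0$ a $T$-round policy with $\rho NM_T$ tests finds, in expectation, at least $H/\Lambda'$ candidates with $f(S)>\tau-\Delta$. Here $\rho=\lceil8k^2\sigma^2\Delta^{-2}\ln(2n\Lambda')\rceil$.*

*Proof.* A test can be simulated by at most $k$ measurements. Without noise, Möbius inversion recovers $Z_R$ from at most $k$ simultaneous tests, one of which is a test of $R$. Apply Theorem 4.3 with budget $kN$, and use Lemma B.1 to reduce to $\lfloor NM_T/k\rfloor$ measurements. This proves part 1.

With noise, use $\rho$ fresh replicates of each test in each inversion. The resulting estimates $Y_R$ are independent. The error $\sum_{R\subseteq S}Y_R-f(S)$ is centred Gaussian with variance at most $k^2\sigma^2/\rho$. Hence the expected number of library members with absolute error above $\Delta/2$ is at most $1/\Lambda'$.

Now regard the $Y_R$ as the effects, with threshold $\tau-\Delta/2$. The sequential policy can be simulated by drawing $Z_R$ from its conditional law given $Y_R$, and its yield is at least $H/2$. The argument for part 1 gives a $T$-round yield of at least $2H/\Lambda'$, for a suitable constant in $\Lambda'$. Subtracting the candidates with large error proves part 2. ∎

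## 6. Conclusion

When each response depends on a bounded number of independent, measurable effects, that number of rounds captures the value of full adaptivity up to a polylogarithmic factor. With fewer rounds, the worst-case price is a budget factor of $(n/H)^{1/T}$. Neither statement requires symmetry of the library, a margin condition or small information gain.

## 7. Limitations and Future Work

The factor $\Lambda$ is far too large for numerical use, and we do not know whether it can be replaced by a function of $k$ alone. Gaussian processes on dense gene embeddings generally do not satisfy Assumption 4.1 with small $k$. Theorem 4.4 concerns general screens, so the model of Section 5 may need fewer than $2^r$ rounds.

Efficient planning requires further assumptions. With $k=2$ and constant effects, maximizing the yield is the densest $N$-subgraph problem. Under the Exponential Time Hypothesis, no deterministic polynomial-time algorithm approximates it within a polylogarithmic factor (Manurangsi, 2017).

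The guarantee does not extend to Probability-of-Hit. Take $m^3$ genes, each independently active with probability $1/m$, and let a pair be a hit when both genes are active. Add $m^4$ independent decoys, each a hit with probability $2/m^2$. With $m^4$ tests, Probability-of-Hit tests only decoys and expects $2m^2$ hits. Testing all genes and then the active pairs gives order $m^4$ hits.

## Impact Statement

This work is theoretical. It may help in weighing rounds against experiments when screens are planned, and it introduces no new experimental capability.

## Appendix A. Proof of Theorem 4.6

Throughout, $\ell\ge k$ and $L=(10\ell)^5$.

### A.1. A small core with many petals

**Lemma A.1.** *Let $|A|<2^\ell$ and $1\le r\le k$. Give the $r$-subsets of $A$ nonnegative weights $w$ with total $W>0$. There are a set $C\subseteq A$ and $D\ge\max(1,L|C|)$ pairwise disjoint nonempty sets $p\subseteq A\setminus C$, called petals, each satisfying*
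$$\sum_{u:\ u\setminus C=p}w(u)\ge\frac{W}{D\,L^{39k^2}}.$$

*Proof.* **Step 1: anchors.** Rank the points by decreasing weighted degree. The point of rank $i$ has degree at most $kW/i$. Assign each $r$-set to its point of largest rank. Some dyadic range of ranks $[R,2R)$ receives weight at least $W/\ell$.

Call a point in this range an *anchor* if it receives at least $W/(2R\ell)$, and let $a$ be the number of anchors. Anchors receive at least $W/(2\ell)$ in total and at most $kW/R$ each, so $a\ge R/(2k\ell)$. Consequently each anchor receives at least $W/(4k\ell^2a)$. All sets assigned to anchors lie in the set $U$ of points of rank below $2R$, and $|U|\le La$.

**Step 2: a random core.** Put $\alpha=L^{-12k-1}$ and $K=L/\alpha$. For an anchor $v$, let $w_v(p)$ be the weight of the sets assigned to $v$ that contain $p$. Choose $p_v\ni v$ to maximize $K^{|p|}w_v(p)$, and write $W_v=w_v(p_v)$. By maximality,
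$$W_v\ge\frac{K^{-k}W}{4k\ell^2a},\qquad w_v(p_v\cup I)\le K^{-|I|}W_v\quad\text{whenever }I\cap p_v=\emptyset.$$

Let $C_0$ contain each point of $U$ independently with probability $\alpha$. Let $Y_v$ be the weight of the sets $u$ assigned to $v$ with $p_v\subseteq u\subseteq p_v\cup C_0$. With $d=r-|p_v|$, we have $\mathbb EY_v=\alpha^dW_v$. Grouping pairs of sets by their intersection $I$ outside $p_v$ gives
$$\mathbb EY_v^2\le\sum_I\alpha^{2d-|I|}w_v(p_v\cup I)^2\le\alpha^{2d}W_v^2\sum_{i=0}^d\binom di(\alpha K)^{-i}=(\mathbb EY_v)^2(1+1/L)^d.$$

Call $v$ *successful* if $Y_v\ge\alpha^kW_v/2$. By Chebyshev's inequality, each anchor fails with probability below $1/10$. By Markov's inequality, we can fix $C_0$ so that at least $a/2$ anchors succeed and $|C_0|\le2\alpha La=2aL^{-12k}$.

**Step 3: disjointness.** The *multiplicity* of a point is the number of successful anchors $v$ for which $p_v$ contains it. Consider the $4k$ bands $[L^{3i},L^{3i+3})$ with $0\le i<4k$. The multiplicities of the points of any $p_v$ meet at most $k$ bands. Hence some band $[\mu,\mu L^3)$ is met by at most a quarter of the successful anchors.

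Let $C$ consist of $C_0$ and all points of multiplicity at least $\mu L^3$. Since $\mu L^3\le L^{12k}$,
$$|C|\le\frac{3ka}{\mu L^3}.$$
Discard the successful anchors that meet the band or lie in $C$. At least $3a/8-|C|\ge a/4$ remain. For each of them, $p_v\setminus C$ is nonempty and its points have multiplicity below $\mu$.

A greedy choice therefore gives $D\ge a/(4k\mu)\ge L|C|$ pairwise disjoint sets $p_v\setminus C$. For each, the sum in the lemma is at least
$$Y_v\ge\frac{\alpha^kK^{-k}W}{8k\ell^2a}\ge\frac{\alpha^kK^{-k}W}{32k^2\ell^2\mu D}\ge\frac{W}{D\,L^{24k^2+15k}}.$$
Finally, $24k^2+15k\le39k^2$. ∎

### A.2. Separating families with small intersections

**Lemma A.2.** *Let $|U|<2^\ell$ and let $m\ge0$ be an integer. Let $\mathcal P,\mathcal Q$ be families of subsets of $U$ with $|P\cap Q|\le m$ for all $P\in\mathcal P$ and $Q\in\mathcal Q$. There is a family $\mathcal X$ of at most $2^{m\ell^2}$ sets such that, for every such pair $(P,Q)$, some $X\in\mathcal X$ satisfies*
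$$X\cap Q=\emptyset,\qquad|P\setminus X|\le m\ell.$$

*Proof.* Fix a nonempty $W\subseteq U$ and a family $\mathcal H\in\{\mathcal P,\mathcal Q\}$. Define the *$\mathcal H$-rich* subsets of $W$ by downward induction on size:

- A set of size $m+1$ is rich if it lies in a member of $\mathcal H$.
- A set $S$ of size at most $m$ is rich if $S\cup\{v\}$ is rich for more than $|W|/2$ points $v\in W\setminus S$.

The empty set cannot be rich for both families. Otherwise we could add points one at a time, preserving both properties, and reach $m+1$ points in some $P\cap Q$. For each $W$, fix a side, $\mathcal P$ or $\mathcal Q$, for which $\emptyset$ is not rich.

Given $(P,Q)$, start with $W=U$ and $X=\emptyset$. Let $Y\in\{P,Q\}$ be the set on the side fixed for $W$. Choose a maximal non-rich $S\subseteq Y\cap W$ among sets of size at most $m+1$. Then $|S|\le m$, because $(m+1)$-subsets of $Y\cap W$ are rich. The set
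$$W'=\{v\in W\setminus S:\ S\cup\{v\}\text{ is rich}\}$$
has size at most $|W|/2$, since $S$ is not rich. By maximality, it contains $(Y\cap W)\setminus S$. Thus $Y$ is disjoint from $W\setminus(W'\cup S)$.

If the side is $\mathcal Q$, add $W\setminus(W'\cup S)$ to $X$. In either case, continue with $W'$. After at most $\ell$ steps, $W$ is empty.

By construction $X\cap Q=\emptyset$. A point of $P$ can leave $W$ only by entering $X$ or one of the sets $S$, so $|P\setminus X|\le m\ell$. The sequence of sets $S$ determines $X$, and each $S$ has at most $(|U|+1)^m\le2^{m\ell}$ possible values. ∎

### A.3. True and redrawn outcomes

**Lemma A.3.** *Let $(\xi_t,\xi'_t)$ be a finite adapted sequence of pairs of indicators. Suppose that $\xi_t$ and $\xi'_t$ are conditionally independent and identically distributed given the past. Then, for every $d\ge0$,*
$$\mathbb P\Big(\sum_t\xi_t\ge d,\ \sum_t\xi'_t=0\Big)\le2^{-d},\qquad\mathbb P\Big(\sum_t\xi_t\ge1\Big)\le2\,\mathbb P\Big(\sum_t\xi'_t\ge1\Big).$$

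*Proof.* If the common conditional mean is $q$, then $2^{\xi_t}(1-\xi'_t)$ has conditional mean $1-q^2\le1$. Markov's inequality for the product of these factors gives the first bound. For the second, consider the first time at which either indicator equals one. By symmetry, given that this time exists, $\xi'$ equals one there with probability at least $1/2$. ∎

### A.4. Completing the proof

Put $\theta=hL^{-41k^2}$. If $F(\emptyset)\ge\theta$ the theorem is trivial, so assume $F(\emptyset)<\theta$. Let $U$ be the set of nonempty patterns on $J$. Then $|U|<2^\ell$.

Let $x_t$ be the effect measured at step $t$. A pattern is *completed* at step $t$ if it contains $(x_t,Z_{x_t})$ and its other members were observed before step $t$. It is *ghost-completed* if the same holds with $(x_t,Z'_{x_t})$ in place of $(x_t,Z_{x_t})$. We use two facts.

- A pattern ghost-completed at a step of colour $j$ is contained in $A^j$.
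- For a fixed $X\subseteq U$, the indicators that step $t$ completes, or ghost-completes, a member of $X$ satisfy Lemma A.3. This remains true if only steps of one colour are counted.

The second fact holds because $x_t$ is determined by the past, while $Z_{x_t}$ and $Z'_{x_t}$ are fresh independent draws from the same law.

Suppose $F(A)\ge h$, and take weights $w_\omega$ attaining $F(A)$. The patterns in $A$ of some size $r\ge1$ have total weight at least $h/(2k)\ge h/L$. Lemma A.1 gives a core $C$ with $|C|\le D/L$ and $D$ disjoint petals, each satisfying
$$\sum_{u:\ u\setminus C=p}w_\omega(u)\ge\frac{L\theta}{D}.\tag{2}$$
Make all these choices fixed functions of the run.

**Few petals.** If $D<L$, then $C$ is empty. By (2), the run completes a member of the fixed set $\{p\in U:F(p)\ge\theta\}$. By the second bound of Lemma A.3, this has probability at most $2\sum_j\mathbb P(F(A^j)\ge\theta)$.

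**Many petals.** It remains to bound the probability of the event
$$\mathcal E=\{F(A)\ge h,\ D\ge L,\ F(A^j)<\theta\text{ for all }j\in J\}.$$
On $\mathcal E$, choose a colour $j$ such that at least $D/k$ petals are completed at steps of colour $j$. Let $P$ be the set of those petals. Because they are disjoint, they are completed at distinct steps. Let $Q\subseteq U$ be the set of all patterns ghost-completed at steps of colour $j$.

Split the outcomes $(Z,Z')$ in $\mathcal E$ into classes according to $(D,j,C)$. Take $P$ and $w_\omega$ from one outcome, and take $Q$ and $A^j$ from any outcome in the same class.

Let $p\in P\cap Q$, and let $u$ be a pattern with $u\setminus C=p$. We have $p\subseteq A^j$. The only member of $u$ of colour $j$ lies in $p$. The remaining members of $u$ lie in the common core and have other colours, so they also belong to $A^j$. Thus $u\subseteq A^j$. Distinct petals give distinct patterns $u$, so (2) yields
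$$\theta>F(A^j)\ge|P\cap Q|\,\frac{L\theta}{D}.$$

Lemma A.2 therefore applies, with $m=\lfloor D/L\rfloor$, to the families of all $P$ and all $Q$ arising in the class. It provides a deterministic family of at most $2^{D\ell^2/L}$ sets. For every outcome in the class, one of these sets $X$ has members completed at no fewer than $D/k-D\ell/L$ steps of colour $j$, and no member ghost-completed at a step of colour $j$. By Lemma A.3, the class has probability at most
$$2^{D\ell^2/L+D\ell/L-D/k}.$$

For each $D$ there are at most $k$ colours and $2^{D\ell/L}$ cores. Since $L\ge6k\ell^2$,
$$\mathbb P(\mathcal E)\le k\sum_{D\ge L}2^{-D/(2k)}\le4k^2\,2^{-L/(2k)}.$$
Adding the two cases and the probability that some $F(A^j)\ge\theta$ proves the theorem. ∎

## Appendix B. Proof of Theorem 4.3

**Step 0: Reductions.** Effects that lie in no support can be replaced by internal randomness, so assume $|V|\le kn$.

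In the real-valued case, write each effect as a nondecreasing function of an independent uniform variable. Cut the range of that variable into $s=4kn$ equal intervals. A policy that sees the effect can sample the interval from its conditional law, and conversely.

For a support of size $r$, the $s^r$ cells split into at most $rs^{r-1}$ diagonal chains, oriented according to the monotonicity of the response. At most one cell in each chain contains both hits and non-hits. Declaring these cells to be non-hits lowers any yield by at most $nk/s=1/4$.

We may therefore assume that each effect takes at most $4kn$ values and that the sequential policy has yield at least $H/2$. By fixing its randomness, we may also take it to be deterministic. Set
$$\ell=\lceil k\log(4k^2n^2+1)\rceil,\qquad L=(10\ell)^5=(k\log n)^{O(1)}.$$

### B.1. Reducing a budget

**Lemma B.1.** *Let $k\le B'\le B$ be integers. A $T$-round policy with budget $B$ and yield $h$ gives a $T$-round policy with budget $B'$ and yield at least $h\,(B'/(kB))^k$.*

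*Proof.* Choose $B'$ of the $B$ measurement slots uniformly at random. Simulate the policy, answering the chosen slots by real measurements and the others by independent draws from the prior. The simulated run has the original law and is independent of the chosen slots. A simulated discovery is real if all its slots, of which there are at most $k$, were chosen. This has probability at least $\prod_{i=0}^{k-1}\frac{B'-i}{B-i}\ge(B'/(kB))^k$. ∎

### B.2. Choosing the layers

Colour the effects independently and uniformly with $k$ colours. Each support has distinct colours with probability at least $k!/k^k\ge e^{-k}$. Let $F_k$ count the discovered hits whose supports have distinct colours, and let $A$ be the observations of the sequential policy. Fix a colouring for which
$$\mathbb EF_k(A)\ge e^{-k}H/2.$$
The function $F_k$ is an objective. It is at most $n$ on *consistent* sets, meaning those with at most one value per effect.

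Suppose $F_i$ is an objective on $i\ge1$ colours that is at most $n$ on consistent sets. Put $\eta=4k^22^{-L/(2k)}$. Integrating Theorem 4.6 over $0<h\le n$ gives
$$\mathbb EF_i(A)\le3L^{41k^2}\sum_j\mathbb EF_i(A^j)+n\eta.$$
Provided that $\mathbb EF_i(A)\ge2n\eta$, one of these $i$ colours, say $j$, therefore satisfies
$$\mathbb EF_i(A^j)\ge L^{-42k^2}\,\mathbb EF_i(A).\tag{3}$$

Let $V_i$ be the effects of colour $j$. Define $F_{i-1}$ by (1) with $b=N$, ignoring any input observations outside the remaining $i-1$ colours.

This is again an objective. Fixing $S$ and its values turns each polynomial into a nonnegative polynomial on the remaining colours. A finite average of maxima is a maximum of averages, with one index $\omega$ chosen for each outcome. The bound $n$ is also preserved.

In (1) we may take $S$ to be the effects of colour $j$ measured by the sequential policy. Hence
$$F_{i-1}(A)\ge\mathbb E\big[F_i(A^j)\mid Z\big].$$
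Together with (3), induction gives
$$\mathbb EF_i(A)\ge\tfrac12e^{-k}HL^{-42k^2(k-i)}.$$
The proviso before (3) holds at every step, because $H\ge1$ and
$$\log\big(16k^2ne^kL^{42k^3}\big)\le850\,\ell^4<L/(2k).$$

Algorithm 1 with these layers and $b=N$ thus has yield at least
$$F_0\ge H/\Lambda_0,\qquad\Lambda_0=2e^kL^{42k^3}.$$
Its budget is $kN$. Lemma B.1 reduces this to $N$ at the cost of a factor $k^{2k}$, which proves the theorem for $T\ge k$.

### B.3. Merging rounds

Let $T<k$. Consider the deterministic $k$-round policy just constructed, before its budget is reduced, and count only the candidates it retains. Put
$$h=F_0,\qquad M=(2n/h)^{1/T},\qquad K=2k^2.$$
Let $\mathcal F_i$ be its history after round $i$. For a candidate $g$, let $E_g$ be the event that $g$ is a discovered hit, and let $\lambda_i=\mathbb P(E_g\mid\mathcal F_i)$.

Let $R_j$ be the event that all effects of $g$ in the first $j$ layers are measured. It contains $E_g$ and is $\mathcal F_{j-1}$-measurable. For $0\le i<j\le k$, put $q_{ij}=\mathbb P(R_j\mid\mathcal F_i)$. Then
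$$\mathbb P\big(E_g,\ q_{ij}\lambda_{j-1}<\lambda_i/K\ \big|\ \mathcal F_i\big)=\mathbb E\big[\lambda_{j-1}\mathbf 1_{R_j}\mathbf 1\{q_{ij}\lambda_{j-1}<\lambda_i/K\}\ \big|\ \mathcal F_i\big]\le\lambda_i/K.$$

Call a discovery *regular* if $\lambda_0\ge h/(2n)$ and $q_{ij}\lambda_{j-1}\ge\lambda_i/K$ for all $i<j$. The first condition discards at most $h/2$ of the yield. There are at most $k^2$ pairs $(i,j)$, so the second discards at most half of the rest. The expected number of regular discoveries is thus at least $h/4$.

For a regular discovery, divide the rounds into blocks, starting from $i=0$. End the current block at the first $j>i$ with $\lambda_j>M\lambda_i$, or at $k$ if there is none. Such an increase cannot occur $T$ times, because $M^T\lambda_0\ge1$. There are therefore at most $T$ blocks. Each block $(i,j]$ has $\lambda_{j-1}\le M\lambda_i$, and hence
$$q_{ij}\ge\frac1{KM}.\tag{4}$$
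There are at most $2^{k-1}$ divisions into blocks. Fix one that accounts for at least $h/2^{k+1}$ regular discoveries in expectation.

Now simulate the policy using one real round per block. At the start of a block, measure every effect that the policy requests during that block with conditional probability at least $1/(KM)$, given the simulated history. Then simulate the block, using the real values of these effects and independent prior draws for any other requests.

The simulated run has the original law. By (4), each discovery counted above uses only real values, so it is a real discovery. The original policy requests at most $N$ effects per round, so the simulation makes at most
$$KM\cdot kN\le4k^3\Lambda_0\,NM_T$$
measurements.

If necessary, apply Lemma B.1 with $B'=\lfloor NM_T\rfloor\ge k$. The resulting yield is at least
$$\frac{H}{2^{k+1}\Lambda_0\,(8k^4\Lambda_0)^k}=\frac{H}{(k\log n)^{O(k^4)}}.\qquad∎$$

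## Appendix C. Proof of Theorem 4.4

Take $H$ disjoint complete $m$-ary trees of depth $T$, with one effect at each node. The effect at an internal node is an independent uniform pointer to one of its children. The effects at leaves are constant.

The candidates are the $Hm^T$ root-to-leaf paths. A path is a hit when each of its internal nodes points to its next node. Supports have size $T+1\le k$, and each effect takes at most $m\le n$ values. Each tree contains exactly one hit, and following the pointers finds all $H$ hits with $(T+1)H$ measurements.

Consider a $T$-round policy with budget $B$. Call the measurement of a non-root node *blind* if its parent was not measured in an earlier round. Given the history before that round, the parent points to this node with probability $1/m$. The expected number of blind measurements of a node to which its parent points is therefore at most $B/m$.

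A discovered hit has $T+1$ nodes measured in $T$ rounds, so one of them is measured no later than its parent. That measurement is blind, and the parent points to the node. Distinct hits lie in distinct trees, so the yield is at most $B/m$. ∎
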